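# How often must the first step-size be rejected? Sharp bounds for curvature steps and other guesses in nonlinear least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Khoury and Chavent proposed the maximum curvature step (**MCS**) and the maximum projected curvature step (**MPCS**) as first step-sizes that a line search should seldom reject. We count the iterations whose first step-size is rejected before the gradient norm falls to $\epsilon$. The residual and its first three derivatives are bounded, and the directions satisfy an angle condition.

On an explicit family of problems with two unknowns and small Jacobians, both steps are rejected at each of $\Omega(\epsilon^{-2})$ iterations. If the Jacobians are uniformly $\beta$-injective and the security factor is not too large, the worst-case number of iterations at which they fail the Armijo condition has order $\beta^{-6}$ for small $\beta$.

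We then find the best that any deterministic guess can do under the Wolfe or Goldstein test, for $n\ge3$ unknowns and a sufficiently permissive angle condition. The optimal count has order $\epsilon^{-3/2}$ if second or higher derivatives may be used, and order $\min\{\sqrt n\,\epsilon^{-3/2},\epsilon^{-2}\}$ otherwise. The lower bounds use Gauss-Newton directions with ill-conditioned Jacobians.

**Key Words:** Line search, Nonlinear least squares, Curvature step-sizes, Rejected steps, Lower bounds.

## Nomenclature

- $F$, $J$: residual and its Jacobian
- $f=\frac12\|F\|^2$, $H$: objective function and its Hessian
- $y$, $\alpha$: unit descent direction and step-size
- $\varphi(\alpha)=f(x+\alpha y)$, $g=-\varphi'(0)$, $h=\varphi''(0)$
- $\rho$: radius of curvature (MCS) or of projected curvature (MPCS)
- $\nu_L$, $r_L$: linearized displacement and residual
- $\kappa_0$, $\tau$: security factor and reduction factor
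- $P$: sum of the accepted step-sizes

## 1 Introduction

Let $\mathcal F_n$ be the set of $\mathcal C^3$ maps $F:\mathbb R^n\to\mathbb R^q$, with $q$ arbitrary, such that $F,F',F'',F'''$ have operator norm at most one everywhere. We consider the minimization of $f=\frac12\|F\|^2$. For $F\in\mathcal F_n$:

$$0\le f\le\tfrac12,\qquad \|H\|\le2,\qquad \|H(x)-H(x')\|\le4\|x-x'\|. \tag{1}$$

A descent algorithm sets $x_{k+1}=x_k+\alpha_ky_k$ and stops when $\|\nabla f_k\|\le\epsilon$. The directions are normalized by $\|y_k\|=1$, and satisfy for a fixed $B>0$:

$$g_k=-\langle\nabla f_k,y_k\rangle\ge B\|\nabla f_k\|. \tag{2}$$

Fix $0<\omega<\frac12<\omega'<1$. The conditions of Armijo, Wolfe and Goldstein are respectively:

$$\varphi(\alpha)\le\varphi(0)-\omega g\alpha, \tag{3}$$

$$\varphi'(\alpha)\ge-\omega'g, \tag{4}$$

$$\varphi(\alpha)\ge\varphi(0)-\omega'g\alpha. \tag{5}$$

We call an iteration a **miss** if its first trial step-size is rejected.

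The theorem of Dennis and Moré [3] excludes misses of the unit step near a nondegenerate minimizer, for directions asymptotic to Newton's. For other directions, Al Khoury and Chavent [1], extending [2], derive the first trial from the curvature of the path $\alpha\mapsto F(x+\alpha y)$. They prove convergence under boundedness assumptions and observe few rejections numerically, but they do not bound their number. We ask how many misses their steps can have, and how many are unavoidable.

The second question needs a two-sided test, since very short steps always satisfy (3). Choose one of (4) and (5) once and for all. A step-size is *acceptable* if it satisfies (3) and the chosen condition.

A *rule* is a deterministic procedure which receives $y_k$, tries finitely many positive step-sizes, and stops at the first acceptable one. It may remember all earlier information. A rule *of order one* sees $F$ and $J$ at $x_0$ and at every trial point. An *unrestricted* rule sees all the derivatives of $F$ at these points.

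Take the largest number of misses of a rule over $F\in\mathcal F_n$, $x_0$ and directions satisfying (2). We denote its minimum over each of the two classes of rules by $M_1(n,\epsilon)$ and $M_\infty(n,\epsilon)$.

**Theorem 1.1** *There are $c,B_0,\epsilon_0>0$ depending only on $\omega,\omega'$, and $C$ depending also on $B$, such that for $n\ge3$, $B\le B_0$ and $\epsilon\le\epsilon_0$:*

$$c\,\epsilon^{-3/2}\le M_\infty(n,\epsilon)\le C\epsilon^{-3/2},$$

$$c\min\{\sqrt n\,\epsilon^{-3/2},\epsilon^{-2}\}\le M_1(n,\epsilon)\le C\min\{\sqrt n\,\epsilon^{-3/2},\epsilon^{-2}\}.$$

*The upper bounds hold for all $n\ge1$ and all $B,\epsilon\in\,]0,1]$.*

Section 2 shows that MCS and MPCS can have $\Omega(\epsilon^{-2})$ misses. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1.

The closest earlier results that we know count iterations or oracle calls. The exponents $2$ and $3/2$ are familiar there [4, 5, 6], and [7] gives lower bounds for methods of Gauss-Newton type. The quantity $\sqrt n\,\epsilon^{-3/2}$ is an upper bound for methods which periodically rebuild the Hessian by finite differences [8]. Online learning of the Hessian is used in [9]. These results do not determine the number of misses: a long run may have none, and a rule cannot choose the directions in which it observes $F$.

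We borrow several ideas. The role of the tangential acceleration is discussed in [10, 11]. The update in Section 3 is a Kalman filter, as used for quasi-Newton methods by Thomas [12]; related deterministic analyses for drifting regression are in [13]. Section 4 uses a resisting oracle in the sense of [14].

Throughout, $\chi$ is a fixed smooth even function, nonincreasing on $\mathbb R^+$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $]-1,1[$.

## 2 Curvature steps

### 2.1 The term which the curvature omits

Let $p(\alpha)=F(x+\alpha y)$. At $\alpha=0$, put $\sigma=\|p'\|$ and $v=p'/\sigma$. Write $p=-\nu_Lv+r_LN$, where $N\perp v$ is a unit vector, $r_L\ge0$ and $\nu_L=g/\sigma$.

For MCS, $\sigma^2/\rho$ is the norm of the component of $p''$ orthogonal to $v$. For MPCS, $\sigma^2/\rho=|\langle N,p''\rangle|$, except that the MCS value is used when $r_L=0$. The two radii agree when $q=2$.

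The algorithm of [1] tries, for $i=0,1,\dots$, the step-sizes

$$L_i=\frac{R_i}{\sigma}\arctan\frac{\nu_L}{R_i+r_L},\qquad R_i=\kappa_0\tau^i\rho, \tag{6}$$

until (3) holds. Here $0<\tau<1$, and $L_i=\nu_L/\sigma$ if $\rho=\infty$. The trial points do not depend on the normalization of $y$. In this section, as in [1], rejection means failure of (3).

The second derivative of the objective is

$$h=\sigma^2+r_L\langle N,p''\rangle-\nu_L\langle v,p''\rangle. \tag{7}$$

Formula (6) accounts for the first two terms only. The third can remain large as $g\to0$, if $\sigma$ is small too.

### 2.2 An example where every first trial is rejected

**Theorem 2.1** *Fix $\kappa_0>0$, $\tau\in\,]0,1[$ and an integer $j\ge1$. There is $c>0$ such that, for all small $\epsilon$, there are a smooth $F\in\mathcal F_2$ with $q=2$ and a point $x_0$ with the following properties. At each of the first $c\,\epsilon^{-2}$ iterations of MCS or MPCS:*

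- *$\|\nabla f_k\|>\epsilon$, and $J_k$ is invertible with condition number at most $1/c$;*
- *the steepest descent, Gauss-Newton and Levenberg-Marquardt directions coincide up to scaling, whatever the damping;*
- *exactly $j$ trials are rejected, and the accepted one satisfies (3), (4) and (5).*

*Proof.* Choose $\zeta>0$ such that, with $D=1+\zeta^2$:

$$\max\{\tfrac12,\tau(1-\omega)\}<\zeta^2/D<1-\omega. \tag{8}$$

Identify the data space with $\mathbb C$. For small $\delta>0$, put

$$F(t,z)=c_1\chi(\delta t/4)\chi(z)\,e^{u+\mathrm iw},\qquad u=-\delta t+\frac{z^2}2,\qquad w=\gamma\Big(\zeta^2\delta t+\frac{z^2}2\Big).$$

The number $\gamma$, chosen below, has a positive limit as $\delta\to0$. Hence $F\in\mathcal F_2$ for a small $c_1$ independent of $\delta$. The cutoffs equal one near all the points that we use.

Consider a point with $0\le t\le1/\delta$ and $z=\pm\delta\zeta$, and put $r=|F|$. In the orthonormal frame $(F/r,\mathrm iF/r)$, the rows of $J$ are

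$$r\nabla u=r\delta(-1,\pm\zeta),\qquad r\nabla w=r\delta\gamma\zeta(\zeta,\pm1).$$

They are orthogonal, and the ratio of their norms is $\gamma\zeta$. So $\nabla f=r^2\nabla u$ is an eigenvector of $J^tJ$, and the three directions are positive multiples of $d=(1,\mp\zeta)$.

Along $x+sd$, the increment of $u$ is $-\delta Ds+\zeta^2s^2/2$ and that of $w$ is $\gamma\zeta^2s^2/2$. The speed is $r\delta D$ and the normal acceleration is $r\gamma\zeta^2$. Also $\nu_L=r$ and $r_L=0$. The trials (6) therefore correspond to

$$s_i=\frac1{\delta D}\,\Phi\Big(\frac{\kappa_0\tau^i\delta^2D^2}{\gamma\zeta^2}\Big),\qquad\Phi(X)=X\arctan\frac1X.$$

They do not depend on $r$. Since $\Phi(X)\sim\pi X/2$ at zero, we can choose $\gamma$ so that $s_j=2\delta$. As $\delta\to0$, we then have $\gamma\to\pi\kappa_0\tau^jD/(4\zeta^2)$ and $s_i/\delta\to2\tau^{i-j}$.

At $s_i$, the ratio of the decrease of $f$ to its linear prediction tends to $1-\tau^{i-j}\zeta^2/D$. By (8), this limit is below $\omega$ for $i<j$, and belongs to $]\omega,\frac12[$ for $i=j$. The slope at $s_j$ has the sign of $2\zeta^2-D>0$. This proves the third property.

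The next iterate is $(t+2\delta,\mp\delta\zeta)$. From $x_0=(0,\delta\zeta)$, the pattern is repeated at least $1/(2\delta^2)$ times, with $\|\nabla f\|\ge c_1^2e^{-2}\delta$. Take $\delta=2e^2\epsilon/c_1^2$. ∎

### 2.3 Uniformly injective Jacobians

The Jacobians above are well conditioned but small. If they are uniformly injective, the number of misses is bounded independently of $\epsilon$. The next theorem covers the values $\kappa_0=0.9$, $\kappa_0=1.5$ and $\omega=10^{-4}$ given in [1].

**Theorem 2.2** *Let $0<\kappa_0<2(1-\omega)$. If $\|J_ky_k\|\ge\beta>0$ at every iteration, then MCS and MPCS have at most $C\beta^{-6}$ misses, for any $F\in\mathcal F_n$ and any descent directions. For small $\beta$, there is a problem with $n=1$ whose first $c\beta^{-6}$ iterations are misses and satisfy $\|J_k\|\ge\beta$. The constants depend only on $\kappa_0,\tau,\omega$.*

*Proof.* Put $\bar\kappa=\max\{1,\kappa_0\}$. Since $\arctan X\le X$, every trial $L$ satisfies

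$$L\le g/\sigma^2,\qquad L\sigma^2(1+r_L/\rho)\le\bar\kappa g.$$

By (7), $h\le\sigma^2(1+r_L/\rho)+g/\sigma$. With (1), this gives

$$\varphi(L)-\varphi(0)\le-gL\Big(1-\frac{\bar\kappa}2-\frac L{2\sigma}-\frac{2L^2}{3g}\Big).$$

As $1-\bar\kappa/2>\omega$, a rejected trial satisfies $L\ge c\min\{\sigma,\sqrt g\}$. Together with $L\le g/\sigma^2$ and $\beta\le\sigma\le1$, this yields $g\ge c'\beta^4$ and $L\ge c'\beta^2$.

Formula (6) gives $L_{i+1}\ge\tau L_i$. So the step accepted after a miss decreases $f$ by at least $\omega\tau c'^2\beta^6$. A miss after which no step is accepted ends the run. The upper bound follows.

For the example, take $b>0$ small and

$$F(x)=c_1\chi(b^4x/2)\exp\big(b^6U(x/b^2)+\mathrm ibx\big).$$

Consider a point near which the cutoff is one, and where $U'=-1$ and $U''=1-\kappa_0\tau$. With $r=|F|$:

$$\sigma=rb\sqrt{1+b^6},\qquad \nu_L=b^3r_L=\frac{rb^3}{\sqrt{1+b^6}},\qquad\rho=\frac{r(1+b^6)^{3/2}}{\kappa_0\tau+b^6}.$$

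Thus $\lambda_i=L_i/b^2$ is independent of $r$. As $b\to0$, we have $\lambda_0\to1/(1+\tau)$ and $\lambda_1\to1/2$.

Choose a smooth $U$ with the above derivatives at $0$, and with

$$U(X+\lambda_1)=U(X)-\lambda_1/2,\qquad U(\lambda_0)=U(0)=0.$$

Its derivatives can be bounded independently of $b$, because $\lambda_0$ stays away from the multiples of $\lambda_1$. So $F\in\mathcal F_1$ for a fixed small $c_1$.

From $x_0=0$, the first trial gives no decrease. For the second, the ratio of the decrease to its linear prediction tends to $\frac12$, so it is accepted. This is repeated for $b^{-6}$ iterations, during which $\sigma\ge c_2b$. Take $b=\beta/c_2$. ∎

## 3 Two better guesses, description and number of misses

We return to the two-sided test, and put $a=1-\omega'$. Both rules form an estimate $\hat h_k$ of $h_k$. Their first trial is $g_k/\hat h_k$ if $\hat h_k>0$, and $1$ otherwise. After a miss, any search which returns an acceptable step-size may be used.

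Each of (4) and (5) implies

$$\varphi''(s)\ge ag/\alpha\quad\text{for some }s\in[0,\alpha]. \tag{9}$$

With (1), (2) and (3), this gives

$$\alpha_k\ge\frac{ag_k}2,\qquad P=\sum_k\alpha_k\le\bar P=\frac1{2\omega B\epsilon}. \tag{10}$$

In particular, every rule stops after $O(\epsilon^{-2})$ iterations.

**Proposition 3.1** *There is $c_*>0$, depending only on $\omega,\omega'$, such that the number $M$ of misses satisfies*

$$c_*B\epsilon\,M^2\le P\Big(P+\sum_k|\hat h_k-h_k|\Big). \tag{11}$$

*Proof.* Let $\theta=\min\{1-2\omega,2\omega'-1\}$ and $c_*=a^2\theta/16$. Consider an iteration whose accepted step-size $\alpha$ satisfies

$$|\hat h-h|+\alpha\le c_*g/\alpha.$$

By (9) and (1), $\hat h\ge(a-4c_*)g/\alpha\ge ag/(2\alpha)$. The first trial is thus $L=g/\hat h\le2\alpha/a$. On $[0,L]$:

$$|\varphi''-\hat h|\le|\hat h-h|+\frac{8\alpha}a\le\frac{8c_*g}{a\alpha}\le\theta\hat h.$$

So $\varphi(0)-\varphi(L)$ lies between $(1-\theta)gL/2$ and $(1+\theta)gL/2$, and $\varphi'(L)\ge-\theta g$. The first trial is acceptable.

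Every miss therefore satisfies $\alpha_k(|\hat h_k-h_k|+\alpha_k)>c_*B\epsilon$. Take square roots, sum over the misses, and apply the Cauchy-Schwarz inequality. ∎

The first rule takes

$$\hat h_k=h_k=\|p'(0)\|^2+\langle p(0),p''(0)\rangle.$$

This is the classical Newton step along the line, and it uses the same three vectors as the curvature steps. By (10) and (11), it has at most $\bar P/\sqrt{c_*B\epsilon}=O(\epsilon^{-3/2})$ misses.

The second rule uses no second derivative. It needs $O(n^2)$ operations per iteration and no constant of the problem.

**Algorithm 3.2** *(Filtered guess)*

1. *Initialize two $n\times n$ matrices: $A_0=0$ and $C_0=I$.*
2. *At iteration $k$, run the line search with $\hat h_k=\langle A_ky_k,y_k\rangle$.*
3. *Once $\alpha_k$ is accepted, compute*
$$w_k=\frac{\nabla f_{k+1}-\nabla f_k}{\alpha_k},\qquad e_k=w_k-A_ky_k,\qquad s_k=\langle C_ky_k,y_k\rangle+\alpha_k.$$
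4. *Update*
$$A_{k+1}=A_k+\frac{e_k(C_ky_k)^t}{s_k},\qquad C_k^+=C_k-\frac{C_ky_k(C_ky_k)^t}{s_k},\qquad C_{k+1}=C_k^++\alpha_kI.$$

**Proposition 3.3** *For any sequence of directions, Algorithm 3.2 satisfies*

$$\sum_k|\hat h_k-h_k|\le n(2+10P).$$

*Proof.* We have $(C_k^+)^{-1}=C_k^{-1}+y_ky_k^t/\alpha_k$, so $C_k$ and $C_k^+$ are positive definite. Write $|Z|_C^2=\operatorname{tr}(ZC^{-1}Z^t)$. Completing the square in each row gives, for every matrix $X$:

$$|X-A_k|^2_{C_k}+\frac{\|w_k-Xy_k\|^2}{\alpha_k}=|X-A_{k+1}|^2_{C_k^+}+\frac{\|e_k\|^2}{s_k}. \tag{12}$$

The formula $z^tC^{-1}z=\max_u(2\langle z,u\rangle-\langle Cu,u\rangle)$ also gives

$$|Z+Z'|^2_{C+C'}\le|Z|_C^2+|Z'|^2_{C'}. \tag{13}$$

By (1), $\|w_k-H_ky_k\|\le2\alpha_k$ and $|H_{k+1}-H_k|_I^2\le16n\alpha_k^2$. Put $V_k=|H_k-A_k|^2_{C_k}$. Using (12) with $X=H_k$, and then (13), we get

$$V_{k+1}+\|e_k\|^2/s_k\le V_k+20n\alpha_k.$$

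Since $V_0\le4n$, it follows that $\sum\|e_k\|^2/s_k\le n(4+20P)$.

Next, $\|C_ky_k\|\ge s_k-\alpha_k\ge0$, so

$$\operatorname{tr}C_{k+1}\le\operatorname{tr}C_k-s_k+(n+2)\alpha_k.$$

Hence $\sum s_k\le n(1+3P)$. The Cauchy-Schwarz inequality now yields $\sum\|e_k\|\le n(2+8P)$. Finally, $|\hat h_k-h_k|\le\|e_k\|+2\alpha_k$. ∎

As $\bar P\ge1$, Algorithm 3.2 has at most $\sqrt{13n}\,\bar P/\sqrt{c_*B\epsilon}$ misses. With the bound on the number of iterations, this proves the upper bounds of Theorem 1.1.

## 4 Problems on which no rule does better

**Theorem 4.1** *There are $c,B_0,\epsilon_0>0$, depending only on $\omega,\omega'$, with the following property. Let $n\ge3$ and $\epsilon\le\epsilon_0$. For every rule there is a smooth $F\in\mathcal F_n$, with $q=n+1$, such that on an initial part of the Gauss-Newton run from $x_0=0$:*

- *the Jacobians are injective, $\|\nabla f_k\|>\epsilon$, and (2) holds with $B=B_0$;*
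- *there are at least $c\,\epsilon^{-3/2}$ misses;*
- *if the rule has order one, there are at least $c\min\{\sqrt n\,\epsilon^{-3/2},\epsilon^{-2}\}$ misses.*

The run will follow a long valley divided into blocks. Each block contains $m$ transverse directions whose stiffness cannot be deduced from earlier observations, and each of them causes a miss. We first construct the objective and prescribe the directions. In Section 4.4 we add residual components which make these the Gauss-Newton directions.

### 4.1 The objective function

We fix the following constants, in this order:

- a small absolute constant $\mu>0$;
- $K=4/a$ and $\Theta=\max\{40,\,4\sqrt{K+1}/\omega\}$;
- a large $\Lambda\ge22\Theta$, and then a large $\Gamma$.

We then take $\epsilon$ small. For a rule of order one, let

$$m=\min\{n-2,\lfloor(\Lambda\Gamma)^{-2}\epsilon^{-1}\rfloor\}.$$

For an unrestricted rule, let $m=1$. Put

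$$\ell=\Gamma\sqrt{\epsilon/m},\qquad\eta=\epsilon/\ell\le1/\Gamma,\qquad T=\Lambda m\ell\le1.$$

Define $\psi(s)=s^2/2$ for a rule of order one, and $\psi(s)=(1-\chi(s/(a\ell)))\,s^2/2$ for an unrestricted rule. In both cases:

$$0\le\psi(s)\le s^2/2,\qquad s\psi'(s)\ge2\psi(s),\qquad|\psi'(s)|\le C|s|. \tag{14}$$

Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. For $0\le b<\lfloor\mu/(40\epsilon T)\rfloor$, *block* $b$ is the set $10bT\le t<10(b+1)T$, with center $t_b=(10b+5)T$. Define

$$f(t,z)=\tfrac14-2\epsilon t\,\chi(\epsilon t/\mu)+E(t,z),$$

$$E(t,z)=W(z)+K\eta\sum_b\chi\Big(\frac{t-t_b}T\Big)\chi\Big(\frac{\|z\|}T\Big)\sum_{j=1}^m\xi_{b,j}\,\psi(\langle z,v_{b,j}\rangle), \tag{15}$$

$$W(z)=\chi(\|z\|/2)\,\frac{\eta\|z\|^2}2+5\mu\big(1-\chi(\|z\|/2)\big).$$

In each block, the vectors $v_{b,j}$ are orthonormal and $\xi_{b,j}\in\{0,1\}$. These data will be chosen during the run. Initially all the $\xi_{b,j}$ are zero.

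The terms of different blocks have disjoint supports. For a rule of order one, the inner sum in (15) is a quadratic form of norm at most one. The derivative of order $i\le3$ of a block term is therefore at most

$$CK\eta T^{2-i}\le CK\eta/T=CK/(\Lambda\Gamma^2).$$

For an unrestricted rule, the corresponding bound is $CK\eta/(a\ell)=CK/(a\Gamma^2)$. Here $C$ is absolute, and in particular independent of $n$.

So $f-\frac14$ and its first three derivatives can be made as small as we wish. We choose $\mu$, $\Gamma$ and $\epsilon_0$ so that $\eta\le\mu$, and so that $F_1=\sqrt{2f}$ is smooth, is at most $\frac45$, and has its first three derivatives bounded by $\frac12$. Note that

$$E\ge\eta\|z\|^2/2\ \text{ if }\|z\|\le2,\qquad E=5\mu\ \text{ if }\|z\|\ge2. \tag{16}$$

### 4.2 The directions

At the first iterate in a block, choose an orthonormal family $v_0,v_1,\dots,v_m$ in $\mathbb R^{n-1}$ such that $z\in\mathbb Rv_0$. We omit the index $b$.

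The search direction is a positive multiple of $d=(1,w)$. From now on, $\varphi(s)=f(x+sd)$ and $g=-\varphi'(0)$. This rescaling does not affect (3), (4), (5) or (9). Put $\lambda=4/(\omega\Theta^2\ell)$. There are two kinds of iterations:

1. The first $m$ iterations of the block with $t\ge t_b-T/2$ are *probes*. The $j$-th probe uses $w=v_j-\lambda z$.
2. The others are *ordinary*. They use $w=-\vartheta z/\|z\|$, or $w=\vartheta v_0$ if $z=0$. We choose $\vartheta\in[1,2]$ so that the open search ray avoids the finitely many earlier trial points.

Before the $j$-th probe, all the search rays issued from the block have their $z$ component in the span of $v_0,\dots,v_{j-1}$. In particular, $z\perp v_j$ at that probe.

**Proposition 4.2** *Whatever the $\xi_{b,j}$, every iterate in the blocks satisfies*

$$E\le E_*=\Theta^2\epsilon\ell/2,\qquad\|z\|\le\Theta\ell,\qquad g\ge\epsilon,\qquad\epsilon<\|\nabla f\|\le C_1\epsilon,$$

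*where $C_1$ depends only on $\omega,\omega'$. Every step satisfying (3) has $s\le5\Theta\ell$.*

*Proof.* We use induction, starting from $E(x_0)=0$. Suppose $E\le E_*$. Since $E_*=\eta\Theta^2\ell^2/2<\mu$, (16) gives $\|z\|\le\Theta\ell<T/2$. Hence

$$(K+1)\lambda^2\|z\|^2\le1,\qquad1\le\|w\|\le2. \tag{17}$$

By (14) and (15), for $\Lambda$ large enough:

$$|\partial_tE|\le\frac{CK\Theta^2\epsilon}{\Lambda m}\le\frac\epsilon2,\qquad\|\nabla_zE\|\le C(K+1)\Theta\epsilon,\qquad\langle z,\nabla_zE\rangle\ge2E.$$

The bounds on $\|\nabla f\|$ follow. At a probe, $\langle\nabla_zE,v_j\rangle=0$. At an ordinary iteration, we use $\lambda\|z\|\le1$. In both cases:

$$g\ge\epsilon+2\lambda E. \tag{18}$$

Let $s$ satisfy (3). If $\|z+sw\|\ge2$, then $f(x+sd)\ge\frac14+3\mu>f(x)$, which is impossible. So $\|z+sw\|<2$ and $s<3$, and the step stays in the region where $\chi(\epsilon t/\mu)=1$. For $E^+=E(x+sd)$, condition (3) becomes

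$$E^+\le E+(2\epsilon-\omega g)s. \tag{19}$$

With (16), this gives $\|z+sw\|^2\le\Theta^2\ell^2+4\ell s$. Therefore

$$s\le2\Theta\ell+2\sqrt{\ell s}\le2\Theta\ell+s/2+2\ell,$$

and $s\le5\Theta\ell$.

If $E\ge E_*/2$, then (18) gives $\omega g\ge\omega\lambda E_*=2\epsilon$, so $E^+\le E$. Otherwise (19) gives $E^+\le E_*/2+10\Theta\epsilon\ell\le E_*$. ∎

As $\|d\|\le3$, condition (2) holds with $B_0=1/(3C_1)$. By (10), each step increases $t$ by at least $a\epsilon/18$. So the run crosses all the blocks.

Since $\Lambda\ge22\Theta$, all $m$ probes take place in each block. Their segments $0\le s\le5\Theta\ell$ lie in the region $|t-t_b|\le T/2$, $\|z\|\le T/2$, where both cutoffs of the block equal one.

### 4.3 Every probe is a miss

Consider the $j$-th probe of a block, with $\xi_j$ still equal to zero. Changing $\xi_j$ to one alters none of the information received so far, for two reasons:

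- Earlier trial points issued from this block satisfy $\langle z,v_j\rangle=0$. The added term vanishes there with its gradient. For an unrestricted rule, it vanishes in a neighborhood.
- A ray issued from an earlier block reaches $t\ge t_b-T$ only for $s>4T$. There $\|z+sw\|>T$, so the ray avoids the support of the added term.

The first trial $s$ is therefore the same for both values of $\xi_j$.

On $[0,5\Theta\ell]$, formula (15) gives exactly

$$\varphi(s)=\varphi(0)-gs+\tfrac12h_0s^2+K\eta\,\xi_j\psi(s),$$

$$h_0=\eta(1+\lambda^2\|z\|^2)+K\eta\lambda^2\sum_{1\le i<j}\xi_i\langle z,v_i\rangle^2.$$

The sum is empty for an unrestricted rule. We have $g\ge2\epsilon$ because $\partial_tE=0$ here, and $\eta\le h_0\le2\eta$ by (17).

If the first trial is not acceptable for $\xi_j=0$, we keep this value. Otherwise, Proposition 4.2 and (9) give

$$5\Theta\ell\ge s\ge\frac{ag}{2\eta}\ge a\ell.$$

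We then set $\xi_j=1$. Since $\psi(s)=s^2/2$ at this trial,

$$\varphi(s)-\varphi(0)\ge-gs+\tfrac12K\eta s^2\ge gs\Big(\frac{Ka}4-1\Big)=0,$$

so (3) fails.

Every probe is thus a miss. The number of probes is

$$m\Big\lfloor\frac\mu{40\epsilon T}\Big\rfloor\ge\frac{\mu}{80\Lambda\Gamma}\sqrt m\,\epsilon^{-3/2}.$$

The two choices of $m$ give the two counts in Theorem 4.1.

### 4.4 The directions are Gauss-Newton directions

Take $F=(F_1,G)$, where $G:\mathbb R^n\to\mathbb R^n$ is initially zero. At $x_0$, and whenever an acceptable trial produces a new iterate $x_k$ in the blocks, we add the following term to $G$ before answering the rule:

$$G_k(x)=\gamma_k\,\chi(\|x-x_k\|/\delta_k)\,\Pi_k(x-x_k).$$

Here $\Pi_k$ is the orthogonal projector on $d_k^\perp$.

The point $x_k$ has not been tried before. After an ordinary iteration, this follows from the choice of $\vartheta$. After a probe, it follows from the two observations in Section 4.3. We can therefore choose $\delta_k<a\epsilon/40$ so that the support of $G_k$ contains no earlier trial point. We then choose $\gamma_k>0$ so that $G_k$ and its first three derivatives are bounded by $\frac12$.

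Since $t$ increases by at least $a\epsilon/18$ at each step, these supports are disjoint. Hence $F\in\mathcal F_n$. For the same reason, all rays after the $k$-th avoid the support of $G_k$. On the $k$-th ray, $G_k$ vanishes.

So $G=0$ at every trial point. At these points $\frac12\|F\|^2$ has the same value and gradient as $f$, and the preceding analysis is unchanged. During each line search, the answers at rejected trials come from one fixed member of $\mathcal F_n$, so the search ends.

At $x_k$, the equation $Jy=-F$ reads

$$\langle\nabla F_1,y\rangle=-F_1,\qquad\gamma_k\Pi_ky=0.$$

Since $\langle\nabla F_1,d_k\rangle<0$, the Jacobian is injective, and the unique solution is a positive multiple of $d_k$. This is the Gauss-Newton direction.

Only finitely many modifications are made, and none alters an earlier answer. The rule being deterministic, it reproduces this run on the final map $F$. This proves Theorem 4.1. Continuing the run with any directions satisfying (2) gives the lower bounds of Theorem 1.1. ∎

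## Conclusion

With uniformly injective Jacobians and $\kappa_0<2(1-\omega)$, the curvature steps fail the Armijo condition at only boundedly many iterations, in agreement with the observations of [1]. Without uniform injectivity, they can fail at each of $\Omega(\epsilon^{-2})$ iterations.

Under a two-sided test, the same derivatives suffice to reduce the number of misses to $O(\epsilon^{-3/2})$. Under the assumptions of Theorem 1.1, no deterministic rule improves this order, and the second derivative is worth a factor of order $\min\{\sqrt n,\epsilon^{-1/2}\}$.

We have not proved Theorem 4.1 for randomized rules, or for the steepest descent and Levenberg-Marquardt directions. Whether the factor $\sqrt n$ is necessary for these directions remains open.
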